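\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\ax}[1]{\textbf{#1}}

\begin{document}
\title{Outside option transfers without additivity,\\ and the discount required by stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abe (2026) characterized the $\alpha$-value and the Aumann-Dr\`eze value by component efficiency, component symmetry, additivity, and a formula for the payoff changes caused by the departure of a null player. On the same domain of all games with coalition structures and variable player sets, we replace symmetry and additivity by a sign condition and the formula by a monotonicity condition. We determine all component efficient values that satisfy these conditions. On each component with at least three members, they are affine combinations of the $\alpha$-value and the Aumann-Dr\`eze value. Among them, only the $\chi$-value admits a stable coalition structure in every game. Stability also singles out the $\chi$-value, without any condition on transfers, among the component efficient, additive, anonymous, and local extensions of the Shapley value.
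\end{abstract}

\noindent Keywords: coalition structure; null player; outside option; solidarity; stability\\
\noindent JEL Classification: C71

\section{Introduction}\label{SEC_INTRO}

In the gloves game of Casajus (2009), two players own a left glove and four own a right glove. Two matching pairs form, each worth one, and two right-glove owners stay alone. The Aumann-Dr\`eze value (Aumann and Dr\`eze, 1974), or AD-value, ignores the scarcity of left gloves and splits the worth of a pair as $(1/2,1/2)$. The $\chi$-value of Casajus (2009) gives $(4/5,1/5)$ in favor of the left-glove owner, and the $\alpha$-value of Abe (2026) gives $(11/10,-1/10)$. Each rule starts from the equal split and moves a fraction of the difference between the partners' \textit{outside option claims}, which is $3/5$, to the left-glove owner. The fractions are $0$, $1/2$, and $1$.

Abe (2026) explained the fractions $0$ and $1$ by adapting the null player out property of Derks and Haller (1999). Call the amount that a player loses when a null member of her component leaves the game her \textit{transfer}. Under component efficiency, component symmetry, and additivity, transfers equal to claims characterize the $\alpha$-value, and zero transfers characterize the AD-value. The $\chi$-value is a component-wise convex combination of the two (Abe, 2026, Propositions 4.3--4.5).

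Two other lines of work are relevant. The first dispenses with additivity. Young (1985) characterized the Shapley value by marginality, van den Brink (2001) by fairness, and Casajus (2011) by differential marginality, a version of which Casajus (2010) applied to the Owen value. Casajus and Yokote (2017) and Casajus (2018) showed that conditions on the signs of payoff changes can suffice. The second line concerns stability. Casajus (2009) proved that the $\chi$-value always admits a stable coalition structure, while Tuti\'c (2010) showed that the AD-value and the value of Wiese (2007) need not. Abe (2021) and Casajus and La Mura (2024) studied and extended the Splitting axiom that underlies the $\chi$-value. Pycia (2012) tied stability to the alignment of preferences on rich domains, and Gallo and Inarra (2018) and Alcalde-Unzu et al.\ (2024) characterized rationing and sharing rules that induce stability.

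We ask which allocation rules remain when neither additivity nor a formula for transfers is assumed. We require only that transfers be determined by the claims, vanish when the claims vanish, and increase in total with each claim. Symmetry and additivity are replaced by \textit{solidarity}: a change of the game that treats two members of a component alike does not help one and hurt the other. Theorem \ref{THM_MAIN} shows that, under component efficiency, these conditions force the AD-value to be adjusted by bilateral payments that depend on differences of claims. The payments are linear in every component with at least three members. In particular, component efficiency, solidarity, and Abe's transfer axiom already characterize the $\alpha$-value. If total transfers are only nondecreasing, as for the AD-value, the same form follows from the sign condition of Casajus and Yokote (2017) imposed within components, and an example shows that solidarity is then too weak.

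We next ask which of these rules admit a stable coalition structure in every game. Theorem \ref{THM_ST} shows that only the $\chi$-value does. Theorem \ref{THM_ADD} reaches this conclusion with no condition on transfers, for component efficient, additive, anonymous, and local extensions of the Shapley value. Both are converses of the existence theorem of Casajus (2009).

Section \ref{SEC_PREL} fixes the notation and recalls Abe's results. Section \ref{SEC_CHAR} states the classification, Section \ref{SEC_STAB} treats stability, and Section \ref{SEC_CONC} concludes. Sections \ref{SEC_PROOFS} and \ref{SEC_INDEP} contain the proofs and the independence examples.

\section{Preliminaries}\label{SEC_PREL}

\subsection{Games with coalition structures}
Player sets are the nonempty finite subsets $N$ of a countably infinite set $\mU$. We write $\mG(N)$ for the space of games $v:2^N\to\R$ with $v(\emptyset)=0$, and $v|_S$ for the restriction of $v$ to the subsets of $S$. A \textit{CS-game} is a triple $(N,v,\mP)$ in which $v\in\mG(N)$ and $\mP$ is a partition of $N$ into \textit{components}. The component of $i$ is $\mP(i)$. A \textit{CS-value} $f$ assigns a vector $f(N,v,\mP)\in\R^N$ to every CS-game. We write $f(v)$ when $N$ and $\mP$ are fixed.

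Player $k$ is \textit{null} in $v$ if $v(S\cup\{k\})=v(S)$ for all $S\subseteq N$. Players $i,j$ are \textit{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The games in which $i,j$ are symmetric form a subspace $V_{ij}$ of $\mG(N)$. Any two null players are symmetric. Deleting $k$ from a CS-game gives $(N\setminus\{k\},v^{-k},\mP^{-k})$. Conversely, we regard $v\in\mG(N)$ as a game on any larger player set by making the new players null.

The unanimity game $u_T$ equals one on the supersets of $T\neq\emptyset$ and zero elsewhere. We omit braces in subscripts and superscripts, as in $u_i$ and $u_{ia}$. Every game has a unique expansion $v=\sum_T\lambda^v_Tu_T$. The Shapley value, the AD-value, and Abe's \textit{standard outside option claim} are
\[
\Sh_i(N,v)=\sum_{T\ni i}\frac{\lambda^v_T}{|T|},\qquad
\AD_i(N,v,\mP)=\Sh_i(\mP(i),v|_{\mP(i)}),\qquad
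\omega^*_i=\Sh_i-\AD_i.
\]
All three are linear in $v$, vanish at null players, agree at symmetric members of a component, and are unchanged for the remaining players when a null player is deleted. With $C=\mP(i)$, the $\alpha$-value and the $\chi$-value are
\begin{align*}
\alpha_i&=\AD_i+\sum_{j\in C}(\omega^*_i-\omega^*_j),\\
\chi_i&=\AD_i+\frac1{|C|}\sum_{j\in C}(\omega^*_i-\omega^*_j)
=\Sh_i(N,v)+\frac{1}{|C|}\Big(v(C)-\sum_{j\in C}\Sh_j(N,v)\Big).
\end{align*}

\subsection{Outside option claims and transfers}
For a CS-value $f$, the \textit{claim} of player $i$ is
\[
\omega^f_i(N,v,\mP)=f_i(N,v,\{N\})-f_i(\mP(i),v|_{\mP(i)},\{\mP(i)\}).
\]
If $k$ is null in $v$ and $i\in\mP(k)\setminus\{k\}$, the \textit{transfer} of $i$ is
\[
\tau^k_i(N,v,\mP)=f_i(N,v,\mP)-f_i(N\setminus\{k\},v^{-k},\mP^{-k}).
\]
Each axiom in this paper is imposed on all CS-games.
\begin{itemize}
\item[] \textbf{Component Efficiency (CE).} $\sum_{i\in C}f_i(v)=v(C)$ for all $C\in\mP$.
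\item[] \textbf{Component Symmetry (CS).} If $\mP(i)=\mP(j)$ and $v\in V_{ij}$, then $f_i(v)=f_j(v)$.
\item[] \textbf{Additivity (ADD).} $f(v+w)=f(v)+f(w)$.
\item[] \textbf{Full Outside Option Transfer (FOT).} $\tau^k_i=\omega^f_i$ whenever $\tau^k_i$ is defined.
\item[] \textbf{Zero Outside Option Transfer (ZOT).} $\tau^k_i=0$ whenever $\tau^k_i$ is defined.
\end{itemize}
Abe (2026) proved that \ax{CE}, \ax{CS}, and \ax{ADD} yield $f=\alpha$ when combined with \ax{FOT}, and $f=\AD$ when combined with \ax{ZOT}.

\section{CS-values with monotone outside option transfers}\label{SEC_CHAR}

\subsection{Axioms for CS-values}
Let $i,j$ belong to the same component, and let $v\in\mG(N)$ and $z\in V_{ij}$. Put $\Delta_l=f_l(v+z)-f_l(v)$ for $l=i,j$. The next three axioms apply to all such choices.
\begin{itemize}
\item[] \textbf{Component Fairness (CF).} $\Delta_i=\Delta_j$.
\item[] \textbf{Same Direction (SD).} $\Delta_i$ and $\Delta_j$ are both positive, both zero, or both negative.
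\item[] \textbf{Solidarity (SOL).} $\Delta_i\Delta_j\geq0$.
\end{itemize}
\ax{CF} and \ax{SD} are the within-component versions of fairness (van den Brink, 2001) and weak differential marginality (Casajus and Yokote, 2017). \ax{SOL} has the usual form of a solidarity axiom in fair allocation (see, e.g., Alcalde-Unzu et al., 2024). It allows one player to gain or lose while the other is unaffected. We have
\[
\ax{CS}\text{ and }\ax{ADD}\ \Longrightarrow\ \ax{CF}\ \Longrightarrow\ \ax{SD}\ \Longrightarrow\ \ax{SOL}.
\]

The next axioms keep the idea that claims govern transfers, but leave the amounts open.
\begin{itemize}
\item[] \textbf{Monotone Outside Option Transfer (MOT).} For every finite $C\subseteq\mU$ with $|C|\geq2$ and every $k\in C$, there is a map $G^{C,k}:\R^{C\setminus\{k\}}\to\R^{C\setminus\{k\}}$ such that
\[
(\tau^k_i)_{i\in C\setminus\{k\}}=G^{C,k}\big((\omega^f_i)_{i\in C\setminus\{k\}}\big)
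\]
whenever $C$ is a component and $k$ is null. Moreover, $G^{C,k}(0)=0$, and the total $H^{C,k}=\sum_iG^{C,k}_i$ is nondecreasing in each variable.
\item[] \textbf{Strictly Monotone Outside Option Transfer (SMOT).} \ax{MOT} holds with every $H^{C,k}$ strictly increasing in each variable.
\end{itemize}
The maps $G^{C,k}$ may be nonlinear or discontinuous, and they may depend on the names of the players. \ax{FOT} is the case of \ax{SMOT} in which they are identity maps, and \ax{ZOT} is the case of \ax{MOT} in which they vanish. The following axiom is another case of \ax{SMOT}.
\begin{itemize}
\item[] \textbf{Pooled Outside Option Transfer (POT).} Whenever $\tau^k_i$ is defined and $C=\mP(k)$,
\[
\tau^k_i=\frac{1}{|C|(|C|-1)}\sum_{j\in C\setminus\{k\}}\omega^f_j.
\]
\end{itemize}

\subsection{The classification}
A \textit{schedule} $\psi$ specifies a nondecreasing function $\psi^C_{ij}:\R\to\R$ for every finite $C\subseteq\mU$ and all distinct $i,j\in C$, subject to two conditions:
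\begin{itemize}
\item $\psi^C_{ij}(0)=0$ and $\psi^C_{ji}(x)=-\psi^C_{ij}(-x)$;
\item if $|C|\geq3$, there is a number $\theta_C\geq0$ with $\psi^C_{ij}(x)=\theta_Cx$ for all distinct $i,j\in C$.
\end{itemize}
The schedule is \textit{strict} if all its functions are strictly increasing. A schedule defines the CS-value
\[
f^\psi_i=\AD_i+\sum_{j\in C\setminus\{i\}}\psi^C_{ij}(\omega^*_i-\omega^*_j),\qquad C=\mP(i).
\]
Thus $f^\psi=\theta_C\,\alpha+(1-\theta_C)\AD$ on each component $C$ with at least three members.

\begin{thm}\label{THM_MAIN}
Let $f$ be a CS-value.
\begin{itemize}
\item[(i)] $f$ satisfies \ax{CE}, \ax{SOL}, and \ax{SMOT} if and only if $f=f^\psi$ for a strict schedule $\psi$.
\item[(ii)] $f$ satisfies \ax{CE}, \ax{SD}, and \ax{MOT} if and only if $f=f^\psi$ for a schedule $\psi$.
\end{itemize}
The schedule is uniquely determined by $f$.
\end{thm}

The axioms do not mention the Shapley value. The AD baseline, the standard claims $\omega^*$, and the linearity of payments in components with at least three members are all conclusions. Specifying the transfers selects a single value.

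\begin{corollary}\label{COR}
Let $f$ be a CS-value.
\begin{itemize}
\item[(i)] $f$ satisfies \ax{CE}, \ax{SOL}, and \ax{FOT} if and only if $f=\alpha$.
\item[(ii)] $f$ satisfies \ax{CE}, \ax{SOL}, and \ax{POT} if and only if $f=\chi$.
\item[(iii)] $f$ satisfies \ax{CE}, \ax{SD}, and \ax{ZOT} if and only if $f=\AD$.
\end{itemize}
\end{corollary}

Parts (i) and (iii) strengthen Propositions 4.3 and 4.4 of Abe (2026). The next example shows that \ax{SD} cannot be weakened to \ax{SOL} in Corollary \ref{COR}(iii) or Theorem \ref{THM_MAIN}(ii). It is modeled on the constrained equal losses rule.

\begin{example}\label{EX}
Let $x\in\R^C$ have coordinate sum $X$. If $X>0$, put $\rho_i(x)=\max\{x_i-\mu,0\}$, where $\mu\geq0$ is the unique number for which these coordinates sum to $X$. Put $\rho(x)=-\rho(-x)$ if $X<0$, and $\rho(x)=0$ if $X=0$. Let $f$ assign $\rho((\AD_i)_{i\in C})$ to each component $C$.

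Then \ax{CE} holds. A zero coordinate is mapped to zero and can be deleted without changing $\mu$, so \ax{ZOT} holds. Adding a game in $V_{ij}$ preserves $\eta=\AD_i-\AD_j$. For given $\eta$, the pair $(f_i,f_j)$ lies on one of the curves
\[
t\mapsto(\max\{t+\eta,0\},\max\{t,0\}),\qquad t\mapsto(\min\{t+\eta,0\},\min\{t,0\}).
\]
Their union is totally ordered coordinatewise, so \ax{SOL} holds. However, $f(\{1,2\},u_1-u_2,\{\{1,2\}\})=(0,0)$, whereas every $f^\psi$ gives $(1,-1)$.
\end{example}

\section{Stability and discounted outside option claims}\label{SEC_STAB}

A nonempty coalition $S$ \textit{blocks} $\mP$ if $f_i(N,v,\mP')>f_i(N,v,\mP)$ for all $i\in S$ and all partitions $\mP'$ that have $S$ as a component. A partition is \textit{stable} if no coalition blocks it. For the values considered below, a player's payoff depends on the partition only through her own component, so this is the usual core stability.
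\begin{itemize}
\item[] \textbf{Stability (ST).} Every game $(N,v)$ has a stable partition.
\end{itemize}

\begin{thm}\label{THM_ST}
The following statements about a CS-value $f$ are equivalent:
\begin{itemize}
\item[(i)] $f$ satisfies \ax{CE}, \ax{SOL}, \ax{SMOT}, and \ax{ST};
\item[(ii)] $f$ satisfies \ax{CE}, \ax{SD}, \ax{MOT}, and \ax{ST};
\item[(iii)] $f=\chi$.
\end{itemize}
\end{thm}

Hence the weight $1/|C|$ in Abe's convex combination is the only one compatible with \ax{ST}. Using another weight for even one coalition with at least two members produces a game without a stable partition.

For additive values, the condition on transfers can be dropped in favor of the following properties.
\begin{itemize}
\item[] \textbf{Grand Coalition Null Player (GN).} If $k$ is null in $v$, then $f_k(N,v,\{N\})=0$.
\item[] \textbf{Anonymity (AN).} $f_{\sigma(i)}(N,\sigma v,\sigma\mP)=f_i(N,v,\mP)$ for every permutation $\sigma$ of $N$, where $(\sigma v)(\sigma S)=v(S)$.
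\item[] \textbf{Locality (LOC).} The payoff of $i$ is unchanged when the players outside $\mP(i)$ are regrouped, and when a null player outside $\mP(i)$ is deleted.
\end{itemize}

\begin{thm}\label{THM_ADD}
A CS-value $f$ satisfies \ax{CE}, \ax{ADD}, \ax{AN}, \ax{GN}, \ax{LOC}, and \ax{ST} if and only if $f=\chi$.
\end{thm}

\begin{remark}
The first five axioms hold for $\alpha$, $\AD$, $\chi$, and the Wiese value $W$. The last of these is not covered by Theorem \ref{THM_ST}. If $C=\{i,k\}$ is a component, $C\cap T=\{i\}$, and $|T|\geq2$, then $i$ has claim one in the game $|T|u_T$, but her transfer under $W$ is $1/(|T|+1)$ (Wiese, 2007). Thus $W$ violates \ax{MOT}.
\end{remark}

\section{Conclusion}\label{SEC_CONC}

For component efficient values on the domain of all CS-games, we have shown the following.
\begin{enumerate}
\item Solidarity can replace both component symmetry and additivity in the characterization of the $\alpha$-value. For the AD-value, Same Direction suffices and Solidarity does not.
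\item Under Solidarity and strictly monotone transfers, or Same Direction and monotone transfers, a value is an affine combination of $\alpha$ and $\AD$ on each component with at least three members. Nonlinear payments are possible in two-player components.
\item The $\chi$-value is the only one of these values that satisfies Stability. It is also the only additive, anonymous, and local extension of the Shapley value that does so.
\end{enumerate}
In Table \ref{TABLE}, $+$ and $-$ record whether an axiom holds, and $\oplus$ marks the axioms of Corollary \ref{COR}. Our proofs add players to a game, so they do not address a fixed player set. We also leave open whether \ax{AN} can be weakened to \ax{CS} in Theorem \ref{THM_ADD}.

\begin{table}[htbp]
\centering
\caption{Values and axioms}\label{TABLE}
\begin{tabular}{cccccccccc}
& \ax{CE} & \ax{SOL} & \ax{SD} & \ax{MOT} & \ax{SMOT} & \ax{FOT} & \ax{POT} & \ax{ZOT} & \ax{ST}\\
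\hline
$\alpha$ & $\oplus$ & $\oplus$ & $+$ & $+$ & $+$ & $\oplus$ & $-$ & $-$ & $-$\\
$\chi$ & $\oplus$ & $\oplus$ & $+$ & $+$ & $+$ & $-$ & $\oplus$ & $-$ & $+$\\
$\AD$ & $\oplus$ & $+$ & $\oplus$ & $+$ & $-$ & $-$ & $-$ & $\oplus$ & $-$\\
$W$ & $+$ & $+$ & $+$ & $-$ & $-$ & $-$ & $-$ & $-$ & $-$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{SEC_PROOFS}

\subsection*{Proof of Theorem \ref{THM_MAIN}}
We use two lemmas. The first turns the inequality in \ax{SOL} into an equality.

\begin{lemma}\label{LEM_DIAG}
Let $f$ satisfy \ax{SOL}, fix $N$ and $\mP$, and let $i,j$ be distinct members of a component. Suppose that $f_l(w+\lambda u_i+\lambda u_j)=f_l(w)+\lambda$ for $l=i,j$ and all $\lambda\in\R$. Then $f_i-f_j$ is constant on $w+V_{ij}$.
\end{lemma}
\begin{proof}
Let $v\in w+V_{ij}$ and $A_l=f_l(v)-f_l(w)$. The games $v$ and $w+\lambda u_i+\lambda u_j$ differ by an element of $V_{ij}$, so $(A_i-\lambda)(A_j-\lambda)\geq0$. Taking $\lambda=(A_i+A_j)/2$ gives $A_i=A_j$.
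\end{proof}

\begin{lemma}\label{LEM_CONT}
Consider finitely many functions $\R^2\to\R$. Suppose that each is monotone in each variable, in a direction that does not depend on the value of the other variable. Then they have a common point of continuity.
\end{lemma}
\begin{proof}
On a closed rectangle, such a function attains its maximum and minimum at opposite corners. Its oscillation is therefore the sum of its oscillations on the two quarter rectangles containing these corners. Hence the interior of any nondegenerate closed rectangle contains another one on which the oscillation is at most half as large. Repeat this step, cycling through the functions. The nested rectangles have a common point, which is interior to all of them, and the oscillation of each function on them tends to zero.
\end{proof}

When $C$ is a component and a player $a\in N\setminus C$ has been fixed, we put $y_j=2u_{ja}$ for $j\in C$. Adding $xy_j$ to a game raises $\omega^*_j$ by $x$. It changes neither the worth of $C$, nor the AD-value, nor the other standard claims in $C$. Adding $\lambda u_j$ changes no standard claim.

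\begin{proof}[Proof of the theorem]
Sufficiency: The bilateral payments cancel, so $f^\psi$ satisfies \ax{CE}. For distinct members $i,j$ of a component $C$,
\begin{equation}
f^\psi_i-f^\psi_j=\AD_i-\AD_j+|C|\,\psi^C_{ij}(\omega^*_i-\omega^*_j). \label{EQ_DIFF}
\end{equation}
This gives \ax{CF}, and hence \ax{SD} and \ax{SOL}. Since $f^\psi(N,v,\{N\})=\Sh(N,v)$, the claims under $f^\psi$ are $\omega^*$. If $k\in C$ is null, then $\omega^*_k=0$ and
\begin{equation}
\tau^k_i=\sum_{j\in C\setminus\{i\}}\psi^C_{ij}(\omega^*_i-\omega^*_j)-\sum_{j\in C\setminus\{i,k\}}\psi^{C\setminus\{k\}}_{ij}(\omega^*_i-\omega^*_j),
\qquad
\sum_{i\in C\setminus\{k\}}\tau^k_i=\sum_{i\in C\setminus\{k\}}\psi^C_{ik}(\omega^*_i). \label{EQ_TAU}
\end{equation}
Thus \ax{MOT} holds, and \ax{SMOT} holds if $\psi$ is strict. The schedule is unique because $\psi^C_{ik}(x)$ is the total transfer in the game $xy_i$.

\medskip
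Necessity: Let $f$ satisfy the axioms of case (i) or case (ii). In both cases, \ax{CE}, \ax{SOL}, and \ax{MOT} hold. Write $\varphi(N,v)=f(N,v,\{N\})$.

\medskip
\noindent\textit{Step 1: Null players.}
Let $k$ be a null member of a component $C$ with $|C|\geq2$. Summing the transfers and using \ax{CE} and $v(C)=v(C\setminus\{k\})$, we obtain
\begin{equation}
f_k(N,v,\mP)=-H^{C,k}\big((\omega^f_i)_{i\in C\setminus\{k\}}\big). \label{EQ_NULL}
\end{equation}
All claims vanish when $\mP=\{N\}$. Hence $\varphi$ gives zero to null players, and deleting a null player leaves the other payoffs under $\varphi$ unchanged. In the zero game, all claims are therefore zero for every $\mP$. By \eqref{EQ_NULL} and \ax{CE}, $f(N,0,\mP)=0$.

\medskip
\noindent\textit{Step 2: $\varphi=\Sh$.}
We first show that
\begin{equation}
\varphi_i(N,v+z)=\varphi_i(N,v)\quad\text{if $i$ is null in $z$}. \label{EQ_MARG}
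\end{equation}
Add a null player $k\notin N$, so that $z\in V_{ik}$. In case (ii), use the partition $\{N\cup\{k\}\}$. Player $k$ receives zero at both $v$ and $v+z$, so \ax{SD} and Step 1 give \eqref{EQ_MARG}.

In case (i), use a partition of $N\cup\{k\}$ with component $\{i,k\}$, and put $H=H^{\{i,k\},k}$. By Step 1, the claim of $i$ in a game $w\in\mG(N)$ is $\varphi_i(N,w)-w(\{i\})$. Thus
\[
f_k(w)=-H\big(\varphi_i(N,w)-w(\{i\})\big),\qquad f_i(w)=w(\{i\})-f_k(w).
\]
Since $z(\{i\})=0$, the payoff changes of $i$ and $k$ from $v$ to $v+z$ sum to zero. By \ax{SOL}, both are zero. As $H$ is strictly increasing, \eqref{EQ_MARG} follows.

By \eqref{EQ_MARG} and \ax{CE}, adding $\lambda u_m$ raises $\varphi_m$ by $\lambda$ and changes no other coordinate. Lemma \ref{LEM_DIAG} with $w=0$ shows that $\varphi$ treats symmetric players equally. We finish with the induction of Young (1985) on the number of nonzero coefficients $\lambda^v_T$. If $i\notin T$ for some $T$ with $\lambda^v_T\neq0$, then subtracting $\lambda^v_Tu_T$ changes neither $\varphi_i$ nor $\Sh_i$, so they agree by induction. The remaining players are pairwise symmetric, and efficiency gives them their Shapley payoffs too.

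Consequently, $\omega^f=\omega^*$.

\medskip
\noindent\textit{Step 3: Fairness in the presence of three null players.}
Let $C\neq N$ be a component containing five distinct players $i,j,k,p,q$, where $k,p,q$ are null in $v$. We claim that $f_i-f_j$ is constant on $v+V_{ij}$. Consider the following property of a game $w$ and a player $m\in C$:
\begin{equation}
f_m(w+\lambda u_m)=f_m(w)+\lambda,\qquad f_l(w+\lambda u_m)=f_l(w)\qquad\text{for all }l\in C\setminus\{m\},\ \lambda\in\R. \label{EQ_COV}
\end{equation}
By \ax{CE}, the equalities for $l\neq m$ imply the one for $m$. In the rest of this step, $m\in\{i,j\}$, and $w$ ranges over the games in which $k$ is null.

In case (ii), adding $\lambda u_m$ does not change $f_k$, by \eqref{EQ_NULL}. Each $l\in C\setminus\{m,k\}$ is symmetric to $k$ in $\lambda u_m$, so \ax{SD} gives \eqref{EQ_COV}. Applying this with $m=i$ and then $m=j$ verifies the hypothesis of Lemma \ref{LEM_DIAG} at $v$.

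In case (i), a zero change for $k$ gives no information, so we perturb the claims. Fix $a\in N\setminus C$, and let $r\in\{p,q\}$ and $\varepsilon>0$. By \eqref{EQ_NULL} and \ax{SMOT}, adding $\lambda u_m+\varepsilon y_r$ strictly lowers $f_k$. By \ax{SOL}, no member of $C$ who is null in the added game can gain. Hence
\begin{equation}
f_l(w+\lambda u_m+\varepsilon y_r)\leq f_l(w)\qquad\text{for all }l\in C\setminus\{m,r\},\ \lambda\in\R. \label{EQ_MON}
\end{equation}
For $\lambda=0$, the same argument covers every $l\in C\setminus\{r\}$, and \ax{CE} then gives $f_r(w+\varepsilon y_r)\geq f_r(w)$.

Call $w$ \textit{regular} if $(s,t)\mapsto f_l(w+sy_p+ty_q)$ is continuous at $(0,0)$ for every $l\in C$. By the monotonicity just shown, Lemma \ref{LEM_CONT} applies to the functions $(s,t)\mapsto f_l(v+sy_p+ty_q)$, $l\in C$. It yields a regular game $w^*=v+s^*y_p+t^*y_q$, which belongs to $v+V_{ij}$.

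Now let $w$ be regular, and put $w'=w+sy_p+ty_q$. For $l\in C\setminus\{m\}$, choose $r\in\{p,q\}\setminus\{l\}$. Apply \eqref{EQ_MON} at $w'+\lambda u_m$ with coefficient $-\lambda$, and at $w'-\varepsilon y_r$ with coefficient $\lambda$. This gives
\[
f_l(w'+\varepsilon y_r)\leq f_l(w'+\lambda u_m)\leq f_l(w'-\varepsilon y_r).
\]
Taking $s=t=0$ and $\varepsilon\to0$ proves \eqref{EQ_COV} at $w$. Taking $\varepsilon=|s|+|t|\to0$ shows that $f_l(w'+\lambda u_m)$ tends to $f_l(w)=f_l(w+\lambda u_m)$. By \ax{CE}, coordinate $m$ is continuous as well, so $w+\lambda u_m$ is regular. Starting from $w^*$, we may therefore apply \eqref{EQ_COV} with $m=i$ and then with $m=j$. Lemma \ref{LEM_DIAG} proves the claim.

\medskip
\noindent\textit{Step 4: $f$ satisfies \ax{CF} and \ax{CS}.}
Step 2 covers $\mP=\{N\}$. Let $C\neq N$ be a component, let $v$ be any game, and let $l,m\in C$ be distinct. Add four new null players $k',k,p,q$ to $N$ and to $C$. Since $\lambda u_m\in V_{lk'}$, Step 3 shows that adding $\lambda u_m$ does not change $f_l-f_{k'}$ in the enlarged CS-game. By \eqref{EQ_NULL}, it does not change $f_{k'}$, and so it does not change $f_l$.

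Delete the four players one at a time. At each stage, $v$ and $v+\lambda u_m$ have the same claims and hence the same transfers. Thus $f_l(v+\lambda u_m)=f_l(v)$ in the original CS-game. This proves \eqref{EQ_COV} for every game and every $m\in C$. Lemma \ref{LEM_DIAG} gives \ax{CF}, and $f(0)=0$ then gives \ax{CS}.

\medskip
\noindent\textit{Step 5: Components with $|C|\geq3$.}
We first show that the payoffs in $C$ are additive in the game. This is a within-component version of a fact due to Casajus (2011). Let $i,j,l\in C$ be distinct, let $z=\lambda u_T$, and put
\[
I(v)=(f_i-f_j)(v+z)-(f_i-f_j)(v).
\]
We claim that $I$ is constant. If $z\in V_{ij}$, then $I=0$. Otherwise $z\in V_{il}\cup V_{jl}$, and after exchanging the names $i,j$ we may assume $z\in V_{jl}$. By \ax{CF}, we then also have $I(v)=(f_i-f_l)(v+z)-(f_i-f_l)(v)$. The two expressions show that $I$ is invariant under translations by $V_{ij}$ and by $V_{il}$.

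These two subspaces span $\mG(N)$. Indeed, if $u_R$ lies in neither, then $R\cap\{i,j,l\}$ is $\{i\}$ or $\{j,l\}$. Let $R'$ be the image of $R$ under the exchange of $i$ and $j$. Then $u_R+u_{R'}\in V_{ij}$ and $u_{R'}\in V_{il}$. It follows that $I(v)=I(0)=(f_i-f_j)(z)$. Adding multiples of unanimity games one at a time shows that $f_i-f_j$ is additive. So is $f_i$, because $|C|f_i(v)=v(C)+\sum_{j\in C}(f_i-f_j)(v)$.

Next, take $N=C\cup\{a\}$ with $a\notin C$ and $\mP=\{C,\{a\}\}$. In the game $xy_j$, the members of $C\setminus\{j\}$ are null. By \ax{CS}, they receive a common payoff $-h_j(x)$, and $j$ receives $(|C|-1)h_j(x)$. In the game $x\sum_{j\in C}y_j$, every member of $C$ receives zero by \ax{CS} and \ax{CE}. Hence $(|C|-1)h_k=\sum_{j\neq k}h_j$ for each $k\in C$, so all $h_j$ coincide. The common function is additive, and it is nondecreasing by \eqref{EQ_NULL}. It therefore equals $\theta_Cx$ for some $\theta_C\geq0$, with $\theta_C>0$ in case (i). Evaluating \eqref{EQ_NULL} at $\sum_{j\neq k}x_jy_j$ gives
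\[
H^{C,k}(x)=\theta_C\sum_{j\in C\setminus\{k\}}x_j.
\]
The map $H^{C,k}$ does not depend on $N$ or $\mP$. So, in every CS-game with component $C$, the values $f$ and $\theta_C\alpha+(1-\theta_C)\AD$ agree at the null members of $C$. In $\lambda u_T$, the members of $C\setminus T$ are null and those of $C\cap T$ are symmetric. By \ax{CE} and \ax{CS}, the two values agree on $C$ in these games. By additivity, they agree on $C$ in all games.

\medskip
\noindent\textit{Step 6: Components $C=\{i,j\}$.}
Consider two CS-games with component $C$ and the same pair $(\omega^*_i,\omega^*_j)$. In both, add to $C$ the same new null player. By Step 5, $f_i-\AD_i$ is the same in the two enlarged games. By \ax{MOT}, it is then the same in the original games. Thus $f_i-\AD_i=K_{ij}(\omega^*_i,\omega^*_j)$ for a function $K_{ij}$, which the games $xy_i+x'y_j$ define on all of $\R^2$.

By \ax{CF} and \ax{CE}, adding $t(y_i+y_j)$ changes neither payoff. Hence $K_{ij}(x,x')=\psi^C_{ij}(x-x')$, where $\psi^C_{ij}(x)=K_{ij}(x,0)$. \ax{CE} gives $\psi^C_{ji}(x)=-\psi^C_{ij}(-x)$. Finally, \eqref{EQ_NULL} in the game $xy_i$ gives $\psi^C_{ij}=H^{C,j}$. This function vanishes at zero, is nondecreasing, and is strictly increasing in case (i).

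Singleton components are determined by \ax{CE}, so $f=f^\psi$.
\end{proof}

\subsection*{Proof of Corollary \ref{COR}}
\begin{proof}
Sufficiency: The values $\alpha$, $\chi$, and $\AD$ have the schedules $\psi^C_{ij}(x)=\theta_Cx$ with $\theta_C=1$, $1/|C|$, and $0$, respectively. They satisfy \ax{CE} and \ax{SD} by Theorem \ref{THM_MAIN}. With $\Omega=\sum_{j\in C\setminus\{k\}}\omega^*_j$, equation \eqref{EQ_TAU} reads
\[
\tau^k_i=\theta_C\big(|C|\omega^*_i-\Omega\big)-\theta_{C\setminus\{k\}}\big((|C|-1)\omega^*_i-\Omega\big).
\]
This equals $\omega^*_i$, $\Omega/(|C|(|C|-1))$, and $0$, respectively.

Uniqueness: \ax{FOT} and \ax{POT} imply \ax{SMOT}, and \ax{ZOT} implies \ax{MOT}. In each case, Theorem \ref{THM_MAIN} gives $f=f^\psi$. The total transfer in the game $xy_i$ is $\psi^C_{ik}(x)$, and the three axioms require it to be $x$, $x/|C|$, and $0$, respectively.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_ST}}
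Let $f$ satisfy \ax{CE}, and suppose that each player's payoff depends on the partition only through her component. For fixed $N$, write $x^R_i(v)$ for the payoff of $i$ when her component is $R$. Fix $S\subseteq N$ with $|S|\geq3$ and $a\in N\setminus S$, and put
\[
\mF=\{S\}\cup\{\{i,a\}\mid i\in S\}.
\]
Call $v\in\mG(N)$ \textit{adjustable} if, for every $\beta\in\R^{\mF}$, there is a game $v'\in\mG(N)$ such that:
\begin{itemize}
\item[(a)] $v'(R)=\beta_R$ for $R\in\mF$, and $v'(\{i\})=v(\{i\})$ for $i\in N$;
\item[(b)] $x^R_i(v')-x^R_j(v')=x^R_i(v)-x^R_j(v)$ for $R\in\mF$ and $i,j\in R$;
\item[(c)] $v'(R)<\sum_{i\in R}v'(\{i\})$ for every $R\notin\mF$ with $|R|\geq2$.
\end{itemize}
The next lemma turns misaligned payoffs into a blocking cycle, an idea used by Pycia (2012). He assumes a rich domain of preferences. Here the payoffs in one coalition depend on the worths of others, so the games that produce a cycle have to be constructed.

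\begin{lemma}\label{LEM_CYCLE}
If $f$ satisfies \ax{ST} and $v$ is adjustable, then $g_i=x^S_i(v)-x^{ia}_i(v)+x^{ia}_a(v)$ is the same for all $i\in S$.
\end{lemma}
\begin{proof}
Suppose that $g_1>g_2$ for two players $1,2\in S$, and choose $g_1>\gamma_1>\gamma_2>g_2$. By (b) and \ax{CE}, the choice of $\beta_R$ shifts all payoffs in $R\in\mF$ by an arbitrary common amount. For any $M$, we can thus choose $v'$ with
\[
x^S_i(v')=x^S_i(v)+M\ \ (i\in S),\qquad x^{1a}_a(v')=M+\gamma_1,\qquad x^{ia}_a(v')=M+\gamma_2\ \ (i\in S\setminus\{1\}).
\]
Take $M$ so large that all members of each coalition in $\mF$ strictly prefer it to being alone. We have
\[
x^S_1(v')-x^{1a}_1(v')=g_1-\gamma_1>0,\qquad x^S_2(v')-x^{2a}_2(v')=g_2-\gamma_2<0.
\]
By (c) and \ax{CE}, a partition with a nonsingleton component outside $\mF$ is blocked by a singleton. Any two coalitions in $\mF$ intersect, so every other partition has at most one nonsingleton component. If there is none, or if it is $\{i,a\}$ with $i\neq1$, then $\{1,a\}$ blocks. If it is $\{1,a\}$, then $S$ blocks. If it is $S$, then $\{2,a\}$ blocks. Hence $v'$ has no stable partition, a contradiction.
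\end{proof}

\begin{proof}[Proof of the theorem]
Sufficiency: By Theorem \ref{THM_MAIN}, only \ax{ST} remains to be checked for $\chi$. We recall the argument of Casajus (2009), which applies to any payoffs of the form $x^R_i=d_i+\kappa(R)$. Build a partition by repeatedly choosing, among the unassigned players, a coalition that maximizes $\kappa$. For any coalition $R$, a member $i$ who is assigned first receives at least $d_i+\kappa(R)$. Hence $R$ does not block.

Uniqueness: Under (i) or (ii), Theorem \ref{THM_MAIN} gives $f=f^\psi$. Fix $S$ with $s=|S|\geq3$ and distinct $a,b\notin S$. Put $U=S\cup\{a\}$ and $N=U\cup\{b\}$, and fix $\xi\in\R^S$ and $d\in\R^U$.

Given $\beta\in\R^\mF$, define $w\in\mG(U)$ as follows. Singletons have worth zero, $w(R)=\beta_R$ for $R\in\mF$, and $w(S\setminus\{i\})=-K-(s-1)\xi_i$ for $i\in S$, where $K$ is large enough to make the latter worths negative. All other nonempty coalitions have worth $-1$. The marginal contribution formula for the Shapley value gives
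\[
\Sh_i(S,w|_S)-\Sh_j(S,w|_S)=\frac{w(S\setminus\{j\})-w(S\setminus\{i\})}{s-1}=\xi_i-\xi_j\qquad(i,j\in S).
\]
Define $v\in\mG(N)$ by
\[
v=w+\sum_{i\in U}2\big(d_i-\Sh_i(U,w)-L\big)u_{ib},
\]
where $L$ is so large that every nonsingleton coalition containing $b$ has negative worth. Then $v|_U=w$, $v(\{b\})=0$, and $\Sh_i(N,v)=d_i-L$ for $i\in U$. By \eqref{EQ_DIFF}, for $i,j\in S$,
\[
x^S_i-x^S_j=(1-s\theta_S)(\xi_i-\xi_j)+s\theta_S(d_i-d_j),\qquad
x^{ia}_i-x^{ia}_a=2\psi^{ia}_{ia}(d_i-d_a).
\]
These differences do not depend on $\beta$, so each game constructed in this way is adjustable. Lemma \ref{LEM_CYCLE} gives, for all $\xi$ and $d$,
\[
(1-s\theta_S)(\xi_i-\xi_j)+s\theta_S(d_i-d_j)=2\psi^{ia}_{ia}(d_i-d_a)-2\psi^{ja}_{ja}(d_j-d_a).
\]
Taking $d=0$ and $\xi_i\neq\xi_j$ gives $\theta_S=1/s$. Taking $d_i=x$ and $d_j=d_a=0$ then gives $\psi^{ia}_{ia}(x)=x/2$. Since $S$, $i$, and $a$ were arbitrary, $f=\chi$.
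\end{proof}

\subsection*{Proof of Theorem \ref{THM_ADD}}
\begin{proof}
Sufficiency: The first five axioms follow from the expression of $\chi$ in terms of $\Sh$, and \ax{ST} was shown above.

Uniqueness: By \ax{LOC}, the notation $x^R_i(v)$ applies. By \ax{AN}, symmetric members of $R$ receive equal payoffs. Fix $N$ and $S\subseteq N$ with $n=|N|$, $s=|S|$, and $3\leq s\leq n-3$. Fix $a\in N\setminus S$, and put $B=N\setminus(S\cup\{a\})$ and $r=|B|\geq2$. We show that every game on $N$ is adjustable.

\medskip
\noindent\textit{Step 1: Pairs.}
Let $e_R$ be the game with worth one at $R$ and zero elsewhere. By \ax{AN}, the difference $x^{ij}_i(\lambda e_R)-x^{ij}_j(\lambda e_R)$ is zero if $R$ contains both or neither of $i,j$. If $R$ contains $i$ but not $j$, it is a number $A_{|R|}(\lambda)$ that depends only on $|R|$ and $\lambda$. By \ax{ADD}, each $A_t$ is additive, and
\begin{equation}
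x^{ij}_i(v)-x^{ij}_j(v)=d_i(v)-d_j(v), \label{EQ_PAIR}
\end{equation}
where
\[
d_i(v)=\sum_{t=1}^{n-1}A_t\big(D_{t,i}(v)\big),\qquad D_{t,i}(v)=\sum_{R\ni i,\ |R|=t}v(R).
\]

\noindent\textit{Step 2: Changing the worths in $\mF$.}
Call a game $z$ \textit{even} if, for every $t$, the number $D_{t,i}(z)$ is independent of $i\in N$. Call it \textit{neutral} if each coalition in $\mF$ divides its worth equally in $z$. By \ax{ADD}, adding a neutral game preserves the differences in (b). By \eqref{EQ_PAIR}, an even game is neutral as soon as $S$ divides its worth equally.

This yields two kinds of neutral games. The first consists of the even games in which the members of $S$ are symmetric. It includes all games whose worths depend only on coalition size. The second consists of the games
\[
z=\lambda(e_{ia}-e_{ja}-e_{ib}+e_{jb}),\qquad i,j\in S,\ b\in B.
\]
Such a game is even. Exchanging $a$ and $b$ turns it into $-z$ and fixes each member of $S$, so \ax{AN} and \ax{ADD} give $x^S(z)=x^S(-z)=-x^S(z)$, that is, $x^S(z)=0$.

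Games of the second kind change the vector $(v(\{i,a\}))_{i\in S}$ by an arbitrary vector with sum zero. Adding a constant to the worths of all pairs changes its sum arbitrarily. Adding a constant to the worths of all coalitions of size $s$ changes $v(S)$ arbitrarily. We can therefore achieve (a) and (b).

\medskip
\noindent\textit{Step 3: Lowering the other worths.}
We construct a game $z$ of the first kind that vanishes on singletons and on $\mF$ and is negative on every other nonempty coalition. Put $z(R)=-1$ if $|R|\geq3$ and $|R|\neq s$. For distinct $i,j\in S$ and distinct $b,b'\in B$, put
\[
z(\{a,b\})=-1,\quad z(\{i,b\})=-\frac1{2s},\quad
z(\{i,j\})=-\frac{r}{s-1}\Big(1-\frac1{2s}\Big),\quad z(\{b,b'\})=-\frac{r-3/2}{r-1}.
\]
Together with $z(\{i,a\})=0$, this gives $D_{2,l}(z)=-r$ for every $l\in N$. For coalitions $R\neq S$ of size $s$, put $z(R)=-1-\gamma$ if $|R\cap S|=s-1$, and $z(R)=-1$ otherwise. Then
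\[
D_{s,l}(z)=-\binom{n-1}{s-1}+
\begin{cases}
1-\gamma(s-1)(n-s)&\text{if }l\in S,\\
-\gamma s&\text{if }l\notin S.
\end{cases}
\]
The two expressions agree for $\gamma=1/((s-1)(n-s)-s)$, which is positive because $s\geq3$ and $n-s\geq3$. Thus $z$ is even, and the members of $S$ are symmetric in it. Adding a large multiple of $z$ achieves (c) while preserving (a) and (b).

\medskip
\noindent\textit{Step 4: Identification.}
Every game is adjustable, so Lemma \ref{LEM_CYCLE} and \eqref{EQ_PAIR} show that $x^S_i(v)-d_i(v)$ is the same for all $i\in S$. Hence
\begin{equation}
x^S_i(v)-x^S_j(v)=x^{ij}_i(v)-x^{ij}_j(v)\qquad\text{for distinct }i,j\in S. \label{EQ_ALIGN}
\end{equation}
This is trivial for $s=2$. By \ax{LOC}, adding three null players as singletons changes neither side. Therefore \eqref{EQ_ALIGN} holds for every $N$ and every $S\subseteq N$, including $S=N$.

On the partition $\{N\}$, the value $f$ is efficient, anonymous, and additive, and it gives zero to null players. By the theorem of Shapley (1953), these properties imply $x^N(v)=\Sh(N,v)$. By \eqref{EQ_ALIGN}, $x^S_i(v)-\Sh_i(N,v)$ is the same for all $i\in S$. \ax{CE} now gives $f=\chi$.
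\end{proof}

\section{Independence of Axioms}\label{SEC_INDEP}

For a map $\delta$ that assigns a vector in $\R^N$ to each game $(N,v)$, put
\[
\chi^\delta_i(N,v,\mP)=\delta_i(N,v)+\frac1{|\mP(i)|}\Big(v(\mP(i))-\sum_{j\in\mP(i)}\delta_j(N,v)\Big).
\]
This value satisfies \ax{CE}, and it satisfies \ax{ST} by the argument given for $\chi$. Suppose that $\delta$ is efficient, gives zero to null players, and is unaffected by their deletion. Then the computations for $\chi$, with $\delta$ in place of $\Sh$, also give \ax{GN}, \ax{LOC}, and \ax{POT}. Two such maps are $\rho\circ\Sh$, with $\rho$ as in Example \ref{EX}, and the vector $\nu$ of marginal contributions along a fixed ordering of $\mU$.

\subsection{Independence of Axioms of Theorems \ref{THM_MAIN} and \ref{THM_ST}}
\begin{itemize}
\item Without \ax{CE}. The zero value satisfies \ax{SD}, \ax{ST}, and \ax{FOT}, hence \ax{SMOT}.
\item Without \ax{SOL} or \ax{SD}. The value $\chi^\nu$ satisfies \ax{CE}, \ax{SMOT}, and \ax{ST}. It differs from $\Sh$ on the grand coalition, so it is not of the form $f^\psi$.
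\item Without \ax{MOT} or \ax{SMOT}. Equal division within components, $\chi^0$, satisfies \ax{CE}, \ax{SD}, and \ax{ST}. It also differs from $\Sh$ on the grand coalition.
\item Without \ax{ST}. The $\alpha$-value satisfies the other axioms of Theorem \ref{THM_ST}.
\end{itemize}

\subsection{Independence of Axioms of Theorem \ref{THM_ADD}}
Each value below differs from $\chi$ and satisfies the five axioms other than the one named.
\begin{itemize}
\item Without \ax{CE}: the zero value.
\item Without \ax{ADD}: $\chi^{\rho\circ\Sh}$.
\item Without \ax{AN}: $\chi^\nu$.
\item Without \ax{GN}: $\chi^0$.
\item Without \ax{ST}: $\alpha$.
\item Without \ax{LOC}: the value that equals $\Sh$ if $\mP=\{N\}$ and $\chi^0$ otherwise. To verify \ax{ST} for $|N|\geq2$, build a partition as in the proof of Theorem \ref{THM_ST}, using only proper subsets of $N$. No proper subset blocks it. If $N$ blocks it, then $\{N\}$ is stable.
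\end{itemize}

\end{document}
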